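# The Strict $\mathcal L_1$ Optimum of Unbiased Frequency and Distribution Estimation Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Under local differential privacy (LDP), the least $\mathcal L_2$ loss $\mathcal L_2^*$ of an unbiased frequency or distribution estimator is known for every dataset size $n$ and dictionary size $d$. The least $\mathcal L_1$ loss has been known only as $n\to\infty$ with $d$ fixed, where it is the Gaussian value $\sqrt{2d\mathcal L_2^*/\pi}$. This paper determines it within an additive $2$ for all $n$, $d$ and $\epsilon$, even for fully interactive protocols. When $d\to\infty$ and $n=o(d^2)$, we give an explicit formula with additive error $o(1)$. As $n$ and $d$ grow, the Gaussian value is correct if and only if $n/d^2\to\infty$, and it is twice the optimum if and only if $n/d^2\to0$. Between these regimes, we find the exact constant for a class that contains all permutation-invariant mechanisms.

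We also show that $\mathcal L_1$ is exceptional. When clients apply one mechanism independently, Subset Selection is asymptotically optimal among unbiased estimators for every $\mathcal L_p$ loss with $p>1$, at any relative growth of $n$ and $d$. In that model, any constant-factor gain in $\mathcal L_1$ costs a factor $e^{\Omega(n)}$ in $\mathcal L_2$.

## 1 Introduction

A basic task in private data collection is to learn how often each of $d$ values occurs among $n$ clients, or in the population they come from. Under LDP, the server sees only randomized responses. Its estimates are commonly required to be unbiased, so that they can be summed and averaged without accumulating systematic error.

Pan [10] found the least worst-case $\mathcal L_2$ loss of such estimators at every $n$. For frequency estimation, when $d/(e^\epsilon+1)$ is an integer, it is
$$\mathcal L_2^*=\frac{(d-1)[4de^\epsilon-(e^\epsilon+1)^2]}{nd(e^\epsilon-1)^2},$$
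and Subset Selection [13, 15] attains it. The other half of Pan's main theorem approximates the least $\mathcal L_1$ loss by
$$\mathcal L_1^{G}=\sqrt{2d\,\mathcal L_2^*/\pi}$$
(we use the normalization of [10, Corollary 2.1]). That half is a limit as $n\to\infty$ with $d$ fixed. It does not give the optimum at finite $n$, nor say how large $n$ must be. This paper answers both questions.

**Proposition 1.** *Let $q=1/(e^\epsilon+1)$, $N\sim\mathrm{Bin}(n,q)$, and*
$$U_0=\frac{N/n-q}{1-2q},\qquad \mu_n=\mathbb E|U_0|,\qquad \nu_n=\mathbb E|1-U_0|.$$
*Let $R$ be the infimum of the worst-case $\mathcal L_1$ loss over unbiased $\epsilon$-LDP estimators. The following hold for frequency and distribution estimation, both in the model of [10] and for fully interactive protocols.*

1. *For all $n\ge1$, $d\ge2$ and $\epsilon>0$,*
$$d\mu_n\le R\le (d-1)\mu_n+\nu_n+1\le d\mu_n+2 .$$
2. *If $\epsilon$ is fixed, $d\to\infty$ and $n=o(d^2)$, then $R=(d-1)\mu_n+\nu_n+1-o(1)$.*
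3. *If $\epsilon$ is fixed and $n,d\to\infty$, then $R/\mathcal L_1^G\to1$ if and only if $n/d^2\to\infty$, and $R/\mathcal L_1^G\to\frac12$ if and only if $n/d^2\to0$.*

For example, take $\epsilon=1$, $n=170{,}000$ and $d=26{,}000$, roughly the sizes of the Kosarak experiment in [10]. Then $48.2<R<50.3$, whereas $\mathcal L_1^G>96.5$.

Theorems 3.1–3.3 give the full statements. The lower bounds rest on the fact that each coordinate of an unbiased estimator is a noisy copy of the binary randomized response estimator. The upper bounds use the fact that an estimate computed on a rare event, and divided by the probability of that event, keeps its expected absolute value. Every coordinate can therefore be given the entire privacy budget on an event of its own.

Theorem 3.4 shows that this device is special to losses of linear growth. In the model of [10], no unbiased estimator asymptotically beats the Gaussian error of Subset Selection under any superlinear convex loss. The same holds for $\mathcal L_1$ among estimators of subexponential variance.

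Unbiasedness is essential to our results when $n=O(d^2)$, since the constant estimate $0$ has $\mathcal L_1$ loss $1$. When $n\asymp d^2$, we obtain the exact constant only for balanced mechanisms (Definition 2.2).

### 1.1 Previous Work

Ye and Barg [16] proved that Subset Selection is asymptotically minimax for distribution estimation under $\mathcal L_p$ loss, $1\le p\le2$. Their lower bound covers biased estimators and all $p\ge1$, but it fixes $d$. Park, Nam and Lee [11] proved finite-sample $\mathcal L_2$ optimality among unbiased distribution estimators, and Pan [10] treated frequency estimation as well. Our results are consistent with these fixed-$d$ limits. For unbiased private mean estimation, Asi, Feldman and Talwar [1] found the optimal squared error on the sphere, and Nikolov and Tang [9] proved approximate optimality results for $\ell_p$ error.

Several of our tools come from earlier work. Parts (a) and (b) of Lemma 3.1 are a form of the theorem of Kairouz, Oh and Viswanath [6] that randomized response [14] dominates interactive protocols on private bits. Part (c) is the classical completeness argument. Inverse-probability weighting goes back to Horvitz and Thompson [5].

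The regime $n\gg d^2$ adapts the line-by-line Bayesian argument of [16], and we include it to locate the threshold. Testing an unbiased estimator against likelihood ratios is Barankin's method [2], and analytic continuation of unbiasedness was used for privacy lower bounds in [7]. The complex product in Appendix C is familiar from McLeish's central limit theorem [8].

## 2 Background

Throughout,
$$\gamma=e^\epsilon,\qquad q=\frac1{\gamma+1},\qquad \kappa=\frac{(\gamma-1)^2}{\gamma},\qquad \tau=\frac1{\sqrt{\kappa n}} .$$
The letters $G,G'$ denote independent standard normal variables. In asymptotic statements $\epsilon$ is fixed, and constants may depend on it.

### 2.1 Local Differential Privacy

Client $i\in[n]$ holds $X_i\in[d]$.

**Definition 2.1.** An $\epsilon$-LDP *protocol* produces a transcript $Z$ in a countable set, with
$$\Pr(Z=z\mid X_1,\dots,X_n)=\prod_{i}P_i(z,X_i),\qquad 0<P_i(z,x)\le\gamma P_i(z,x')\ \text{ for all }x,x'.$$

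This covers full interaction. When clients use independent coins and $Z$ records all messages and shared coins, the probability of a transcript factors in this way. Privacy of the whole transcript gives the ratio bound [6].

**Definition 2.2.** A protocol is *standard* if all clients independently apply one finite perturbation matrix $P_{o,x}$, and the estimator is a function of the histogram of the responses $O_1,\dots,O_n$. Put
$$\bar P_o=\frac1d\sum_xP_{o,x},\qquad K_x=\sum_o\frac{(P_{o,x}-\bar P_o)^2}{\bar P_o}.$$
A standard protocol is *balanced* if $K_x$ does not depend on $x$.

Standard protocols are the model of [10]. Every mechanism that is invariant under relabeling of the dictionary is balanced. This includes all mechanisms obtained by the uniformly random permutation of [10].

**Lemma 2.1** (compare [16, Lemma 4.2]). *Let $p_1,\dots,p_d>0$ have mean $\bar p$ and ratios at most $\gamma$. Then $\frac1d\sum_x(p_x/\bar p-1)^2\le\kappa/4$. In particular, $\frac1d\sum_xK_x\le\kappa/4$.*

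Proof: The numbers $p_x/\bar p$ have mean $1$ and lie in some interval $[a,\gamma a]$. Their variance is at most $(\gamma a-1)(1-a)\le\kappa/4$. ∎

### 2.2 Frequency and Distribution Estimation

In frequency estimation, the input is a dataset and the target is $f(x)=\frac1n\sum_i\mathbb 1(X_i=x)$. In distribution estimation, the input and the target are a distribution $\theta$, from which the $X_i$ are drawn independently. We write $r$ for either target. Unless stated otherwise, every result holds for both.

An estimator $\hat r=\hat r(Z)\in\mathbb R^d$ is unbiased if $\mathbb E\hat r=r$ for every input. Randomized estimators are unnecessary because our losses are convex. Define
$$\mathcal L_p(\hat r)=\sup_{\text{inputs}}\sum_x\mathbb E|\hat r(x)-r(x)|^p .$$
Let $R_{\rm int}\le R_{\rm std}\le R_{\rm bal}$ be the infima of $\mathcal L_1$ over unbiased estimators with arbitrary, standard and balanced protocols, respectively.

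On data sampled from $\theta$, an unbiased frequency estimator is also unbiased for $\theta$. Since $\mathbb E|f(x)-\theta(x)|\le\sqrt{\theta(x)/n}$, in both problems we have
$$\mathbb E_\theta\|\hat r-\theta\|_1\le\mathcal L_1(\hat r)+\sqrt{|\mathrm{supp}\,\theta|/n}.\tag{1}$$

### 2.3 Randomized Response and Subset Selection

In *randomized response for $x$*, client $i$ flips the bit $\mathbb 1(X_i=x)$ with probability $q$ and reports the result $Y_i$. The estimator
$$U=\frac{\frac1n\sum_iY_i-q}{1-2q}\tag{2}$$
is unbiased for $r(x)$. Its variance is $\tau^2$ on a fixed dataset and $\tau^2+\theta(x)(1-\theta(x))/n$ under sampling. It is distributed as $U_0$ if $r(x)=0$, and as $1-U_0$ if $r(x)=1$. Hence
$$\mu_n\le\tau,\qquad \mu_n=(\sqrt{2/\pi}+o(1))\,\tau\ \text{ as }n\to\infty,\qquad 1\le\nu_n\le1+\mu_n .$$

*Subset Selection* reports a $k$-subset of $[d]$, giving weight $\gamma$ to subsets that contain the client's value and weight $1$ to the others. We use it only as $d\to\infty$, with $k$ the integer nearest to $qd$. The subset contains $x$ with probability $p^*=\gamma k/(\gamma k+d-k)\to\frac12$ if $X_i=x$, and with probability $q^*=(k-p^*)/(d-1)\to q$ otherwise. The estimator
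$$W_x=\frac{\frac1n\sum_i\mathbb 1(x\in O_i)-q^*}{p^*-q^*}\tag{3}$$
is unbiased, with variance $\tau^2(4+o(1)+O(r(x)))$. By [10], as $d\to\infty$,
$$\mathcal L_2^*=(4+o(1))\,d\tau^2,\qquad \mathcal L_1^G=(2\sqrt{2/\pi}+o(1))\,d\tau.\tag{4}$$

### 2.4 Classical Tools

**(T1) Normal approximation** [3]. Let $S$ be a sum of independent centered variables bounded by $b$, with $\mathrm{Var}\,S=v$. For an absolute constant $C$, we have $|\mathbb Eh(S)-\mathbb Eh(\sqrt vG)|\le Cb$ for all 1-Lipschitz $h$. The two distribution functions differ by at most $Cb/\sqrt v$.

**(T2) Stein's equation** [3]. For 1-Lipschitz $h$, $c\in\mathbb R$ and $H>0$, the equation $\chi'(u)-H(u-c)\chi(u)=h(u)-\mathbb Eh(c+G/\sqrt H)$ has a solution with $|\chi|\le2/H$.

**(T3) Minimax theorem** [4]. Suppose a real function $\Psi(a,b)$ is continuous and affine in $a$ on a compact convex set, and convex in $b$ on a convex set. Then $\inf_b\max_a\Psi=\max_a\inf_b\Psi$.

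**(T4) Le Cam's third lemma** [12, Chapter 6]. Suppose $(T_n,dQ_n/dP_n)$ converges in law under $P_n$ to $(T,L)$, with $\mathbb EL=1$. Then under $Q_n$, $T_n$ converges to the law $B\mapsto\mathbb E[L\,\mathbb 1(T\in B)]$.

## 3 Strict Optimality in Precision

### 3.1 Reduction to Randomized Response

Fix a protocol, an unbiased estimator and a value $x$. Fix also distributions $\beta_1,\dots,\beta_n$ on $[d]\setminus\{x\}$, which must be equal in distribution estimation. Under $\Pr_\delta$, each client $i$ independently holds $x$ with probability $\delta$ and otherwise draws from $\beta_i$. Put
$$\rho_i=\frac{P_i(Z,x)}{\sum_{x'}\beta_i(x')P_i(Z,x')}\in[1/\gamma,\gamma],\qquad p_\delta=q+\delta(1-2q).$$

**Lemma 3.1.** *The transcript can be coupled with bits $Y_1,\dots,Y_n$ so that the following hold for all $\delta\in[0,1]$, with $U$ given by (2).*

*(a) The $Y_i$ are i.i.d. Bernoulli$(p_\delta)$, and the law of $Z$ given $Y$ does not depend on $\delta$.*

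*(b) Given $Z$, the $Y_i$ are independent, and the odds of $Y_i=1$ are $\frac{p_\delta}{1-p_\delta}\cdot\frac{\gamma\rho_i-1}{\gamma-\rho_i}$. In particular, $\Pr_0(Y_i=1\mid Z)=\frac{\gamma\rho_i-1}{\gamma^2-1}$.*

*(c) $\mathbb E_\delta[\hat r(x)\mid U]=U$.*

Proof: Let $g_i(z,1)=P_i(z,x)$ and $g_i(z,0)=\sum_{x'}\beta_i(x')P_i(z,x')$. Define
$$c_i(z,y)=\frac{\gamma g_i(z,y)-g_i(z,1-y)}{\gamma-1}\ge0 .$$
Then $g_i(z,b)=(1-q)c_i(z,b)+qc_i(z,1-b)$. So the law of $Z$ given the bits $\mathbb 1(X_i=x)$ is randomized response followed by the kernel $c(z\mid y)=\prod_ic_i(z,y_i)$. This kernel sums to one over $z$, because the matrix of $n$-fold randomized response is invertible and stochastic. This proves (a), and Bayes' rule gives (b).

By (a) and sufficiency, the function $\mathbb E_\delta[\hat r(x)\mid U]$ does not depend on $\delta$. Its mean is $\delta=\mathbb E_\delta U$ for all $\delta$. The binomial family with parameter in $[q,1-q]$ is complete, which gives (c). ∎

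**Corollary 3.1.** *On any input with $r(x)=0$, we have $\mathbb E|\hat r(x)|\ge\mu_n$. On the input with $r(x)=1$, we have $\mathbb E|\hat r(x)-1|\ge\mu_n$ and $\mathbb E|\hat r(x)|\ge\nu_n$.*

Proof: Apply Jensen's inequality to (c) with $\delta=0$ or $\delta=1$. For $\delta=0$, let $\beta_i$ be the law of $X_i$. ∎

### 3.2 Strict Bounds at Every Dataset Size

Write $\Lambda=(d-1)\mu_n+\nu_n+1$.

**Theorem 3.1.** *For all $n\ge1$, $d\ge2$ and $\epsilon>0$,*
$$d\mu_n\le R_{\rm int}\le R_{\rm bal}\le\Lambda\le d\mu_n+2 .$$

Proof: For the lower bound, give all clients the same value and apply Corollary 3.1 to each coordinate. The upper bound is Theorem 4.1. ∎

For large dictionaries, the upper bound is the sharp one.

**Theorem 3.2.** *If $d\to\infty$ and $n=o(d^2)$, then $R_{\rm int}=\Lambda-o(1)$.*

Appendix A contains the proof. An estimator can gain on $\Lambda$ only by giving positive estimates to values that are present. When the data are spread over a small random set, the transcript cannot distinguish those values from the much more numerous absent ones. Positive estimates of absent values then cost more than is gained.

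### 3.3 The Transition at $n\asymp d^2$

The transition is described by a scalar Gaussian problem. For $s\ge0$, let
$$y=s+G,\qquad w=y+\sqrt3\,G'.$$
In units of $\tau$, the number $s$ represents $r(x)$, while $y$ and $w$ represent the estimators (2) and (3). Let $\mathcal G$ be the set of Lipschitz functions $g:\mathbb R\to\mathbb R$ for which $g(t)-t$ is bounded on $[0,\infty)$. Define
$$\ell_g(s)=\mathbb E|g(w)-s|+\mathbb E\big|y-\mathbb E[g(w)\mid y]\big| .$$
The first term is the error of a biased estimate, and the second is the cost of removing its bias. For $0<m<\infty$, put
$$V(m)=\inf_{g\in\mathcal G}\ \sup_F\int\ell_g\,dF,$$
where $F$ ranges over distributions on $[0,\infty)$ with mean at most $m$. Put $V(0)=\sqrt{2/\pi}$ and $V(\infty)=2\sqrt{2/\pi}$.

**Theorem 3.3.** *Let $n,d\to\infty$ with $1/(d\tau)=\sqrt{\kappa n}/d\to m\in[0,\infty]$.*

*(a) $R_{\rm bal}/(d\tau)\to V(m)$.*

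*(b) If $m\in\{0,\infty\}$, then also $R_{\rm int}/(d\tau)\to V(m)$.*

*(c) If $0<m<\infty$, then $\liminf R_{\rm int}/(d\tau)>\sqrt{2/\pi}$ and $V(m)<2\sqrt{2/\pi}$.*

The proof is in Appendix B. By (4) and passage to subsequences, the theorem implies part 3 of Proposition 1.

### 3.4 Convex Losses

Let $\varphi:\mathbb R\to[0,\infty)$ be convex, with $\varphi(t)\to\infty$ as $|t|\to\infty$. Define
$$\mathcal L_\varphi(\hat r)=\sup_{\text{inputs}}\frac1d\sum_x\mathbb E\,\varphi\Big(\frac{\hat r(x)-r(x)}{2\tau}\Big).$$

**Theorem 3.4.** *Let $n,d\to\infty$ in any manner, and consider unbiased estimators with standard protocols. Suppose that either*

*(i) $\varphi(t)/|t|\to\infty$ as $|t|\to\infty$, or*

*(ii) $\mathcal L_2(\hat r)\le e^{o(n)}\mathcal L_2^*$.*

*Then $\liminf\mathcal L_\varphi(\hat r)\ge\mathbb E\varphi(G)$. If $\varphi$ grows at most polynomially, Subset Selection satisfies $\mathcal L_\varphi\to\mathbb E\varphi(G)$.*

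Appendix C gives the proof. Unbiasedness is a polynomial identity in $\theta$, so it can be evaluated at imaginary perturbations of the uniform distribution. This identifies the conditional mean of the estimator given the score. The argument needs no room inside the simplex, which is why it works when $n\ll d^2$.

**Corollary 3.2.** *For unbiased estimators with standard protocols:*

*(a) For every $p>1$, as $n,d\to\infty$, $\ \inf\mathcal L_p=(1+o(1))\,d(2\tau)^p\,\mathbb E|G|^p$.*

*(b) For every $c<1$ there is $c'>0$ such that, for all large $n$ and $d$, $\mathcal L_1(\hat r)\le c\mathcal L_1^G$ implies $\mathcal L_2(\hat r)\ge e^{c'n}\mathcal L_2^*$.*

Proof: Part (a) is case (i) with $\varphi(t)=|t|^p$. If (b) failed, some sequence would violate case (ii) with $\varphi(t)=|t|$. ∎

## 4 Optimal Algorithms

### 4.1 Random Query

1. Each client draws $J_i$ uniformly from $[d]$. It reports $J_i$ and its randomized response for the value $J_i$.
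2. Let $A_x$ be the event that every $J_i$ equals $x$. On $A_x$, the server computes $U$ from the reported bits and sets $\hat r(x)=d^nU$. Otherwise it sets $\hat r(x)=0$.

The protocol is $\epsilon$-LDP and balanced, and a response takes $\log_2(2d)$ bits. With a shared coin, all clients can use the same $J$, and the weight $d^n$ becomes $d$.

**Theorem 4.1.** *Random Query is unbiased and has $\mathcal L_1\le\Lambda$.*

Proof: The event $A_x$ has probability $d^{-n}$ and is independent of the data. So $\mathbb E\hat r(x)=r(x)$ and $\mathbb E|\hat r(x)|=\mathbb E|U|$, where $U$ is the estimator (2) for $x$.

Let $e_a$ be the value of $\mathbb E|U|$ when exactly $a$ clients hold $x$. Condition on the bits of all but two clients. This shows that $e_{a+2}-2e_{a+1}+e_a$ is $(1-2q)^2$ times an expected second difference of the convex function $N\mapsto|N/n-q|/(1-2q)$. Thus $e_a$ is convex in $a$, and
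$$e_{nf(x)}\le(1-f(x))\mu_n+f(x)\nu_n .$$
Summing over $x$ gives $\mathbb E\|\hat r\|_1\le(d-1)\mu_n+\nu_n$ on every dataset, hence also under sampling. Finally, $\|\hat r-r\|_1\le\|\hat r\|_1+1$. ∎

### 4.2 Debiased Subset Selection

The indicator $\mathbb 1(x\in O_i)$ in Subset Selection can be simulated from the randomized response bit $Y_i$ for $x$. Output $1$ with probability $\frac{\gamma p^*-q^*}{\gamma-1}$ if $Y_i=1$, and with probability $\frac{\gamma q^*-p^*}{\gamma-1}$ if $Y_i=0$. Both numbers lie in $[0,1]$ by privacy.

Let $\tilde W$ be (3) computed from the simulated indicators, so that $\tilde W$ has the law of $W_x$. For $g\in\mathcal G$, the quantity $\mathbb E[\tau g(\tilde W/\tau)\mid Y]$ is a known function of $U$, which we denote by $h(U)$.

1. Each client runs Subset Selection with probability $1-n^{-2}$ and step 1 of Random Query otherwise.
2. Let $A_0$ be the event that all clients ran Subset Selection. Let $A_x$ be the event that all ran Random Query with $J_i=x$. The server outputs
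$$\hat r(x)=\frac{\mathbb 1(A_0)}{\Pr(A_0)}\,\tau g(W_x/\tau)+\frac{\mathbb 1(A_x)}{\Pr(A_x)}\,\big(U-h(U)\big).$$

The protocol is $\epsilon$-LDP and balanced. The estimator is unbiased because $\mathbb Eh(U)=\mathbb E\,\tau g(W_x/\tau)$.

**Theorem 4.2.** *For fixed $g\in\mathcal G$, as $n,d\to\infty$ and uniformly over inputs,*
$$\frac{\mathbb E\|\hat r-r\|_1}{d\tau}\le\frac1d\sum_x\ell_g\big(r(x)/\tau\big)+o(1).$$

The proof is in Appendix B.1.

### 4.3 Choosing an Optimal Algorithm

The table lists asymptotically optimal unbiased algorithms as $n,d\to\infty$.

| Loss | Regime | Algorithm | Optimal among |
|---|---|---|---|
| $\mathcal L_1$ | $n\ll d^2$ | Random Query | all protocols |
| $\mathcal L_1$ | $n\asymp d^2$ | Debiased Subset Selection | balanced protocols |
| $\mathcal L_1$ | $n\gg d^2$ | Subset Selection | all protocols |
| $\mathcal L_1$, given $\mathcal L_2\le e^{o(n)}\mathcal L_2^*$ | any | Subset Selection | standard protocols |
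| $\mathcal L_p$, $p>1$ | any | Subset Selection | standard protocols |

The first two algorithms have very large variance, and Corollary 3.2 shows that standard protocols cannot avoid this. Subset Selection remains the appropriate choice whenever variance matters.

## 5 Conclusion

We have determined the least $\mathcal L_1$ loss of unbiased LDP frequency and distribution estimation within an additive $2$ at every problem size, and within $o(1)$ when $n=o(d^2)$. Its ratio to the Gaussian value passes from $\frac12$ to $1$ at $n\asymp d^2$. For standard protocols, no such transition occurs for any $\mathcal L_p$ with $p>1$. The exact $\mathcal L_1$ constant at $n\asymp d^2$ for unbalanced or interactive protocols remains open.

## A Proof of Theorem 3.2

We use two facts. First, for $t\in\mathbb R$ and $\delta>0$,
$$|t-\delta|=|t|+\delta-2\min(t_+,\delta).\tag{5}$$
Second, in the setting of Lemma 3.1, let $\sigma=1$ if $U>0$ and $\sigma=-1$ otherwise. Then $|t|\ge\sigma t+2t_+\mathbb 1(U\le0)$. Part (c) of the lemma gives $\mathbb E_0[\sigma\hat r(x)]=\mu_n$, so
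$$\mathbb E_0|\hat r(x)|\ge\mu_n+2\,\mathbb E_0[\hat r(x)_+\mathbb 1(U\le0)].\tag{6}$$

By Theorem 3.1, it suffices to prove $\mathcal L_1\ge\Lambda-o(1)$ for unbiased estimators with $\mathcal L_1\le d\mu_n+3$. Passing to subsequences, we may assume that $n$ is fixed or that $n\to\infty$.

### A.1 Fixed $n$

Constants in this subsection may depend on $n$. Let $\mathbb E^x$ denote expectation when every client holds $x$. The corresponding transcript laws are within a factor $\gamma^n$ of one another. Put $h_x=\min(\hat r(x)_+,1)$ and $H=\sum_xh_x$.

Given $Z$, classify each value $x$ by the set of clients $i$ for which $P_i(Z,x)\le\sqrt\gamma\min_{x'}P_i(Z,x')$. There are at most $2^n$ classes. For $x\neq x'$, apply Lemma 3.1 with every $\beta_i$ the point mass at $x'$. If $x$ and $x'$ share a class, then $\rho_i\le\sqrt\gamma$ for all $i$. Part (b) then gives
$$\Pr\nolimits_0(U\le0\mid Z)\ge\Pr\nolimits_0(Y=0\mid Z)\ge c>0 .$$

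Sum (6) over all ordered pairs $x\ne x'$ to obtain
$$d\,\mathcal L_1\ge d(d-1)\mu_n+2c\gamma^{-n}\,\mathbb E^1\sum_{\text{classes }C}(|C|-1)\sum_{x\in C}h_x .$$
Since $|C|\ge\sum_{x\in C}h_x$, the sum over classes is at least $2^{-n}H^2-H$. Using $H\le d$ and $\mathcal L_1\le d\mu_n+3$, we get $\mathbb E^1H^2=O(d)$.

By (5) and Corollary 3.1, the loss when every client holds $x$ is at least $\Lambda-2\mathbb E^xh_x$. Averaging over $x$ gives
$$\mathcal L_1\ge\Lambda-2\gamma^n\,\mathbb E^1H/d=\Lambda-O(d^{-1/2}).$$

### A.2 Growing $n$

Fix $\lambda>0$ and let $b=\lceil\lambda\sqrt n\rceil$. Then $b\to\infty$, $b=o(d)$ and $b\mu_n\le\lambda/\sqrt\kappa+o(1)$. By (1), the loss for any $\theta$ supported on at most $b$ values is at most
$$L=\mathcal L_1+\sqrt{b/n}\le d\mu_n+4 .$$

Choose a uniformly random $b$-set $A$ and a uniformly random $x\in A$. Apply Lemma 3.1 with every $\beta_i$ uniform on $A\setminus\{x\}$. The data are then uniform on $A\setminus\{x\}$ under $\Pr_0$, and uniform on $A$ under $\Pr_{1/b}$. From now on, expectations include the choice of $(A,x)$. Put $h=\min(b\,\hat r(x)_+,1)$.

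**Step 1: $h$ is small on the event $U\le0$.** Given $A\setminus\{x\}$, the value $x$ is uniform among the other $d-b+1$ values. Summing (6) over them gives
$$L\ge(d-b+1)\Big(\mu_n+\frac2b\,\mathbb E_0[h\mathbb 1(U\le0)]\Big).$$
Hence $\mathbb E_0[h\mathbb 1(U\le0)]=O(b/d)\to0$. By Lemma 3.1(a), the likelihood ratio of $\Pr_{1/b}$ to $\Pr_0$ for $(Y,Z)$ is that of $Y$. Its second moment is $(1+\kappa/b^2)^n\le e^{\kappa/\lambda^2}$. The Cauchy–Schwarz inequality gives
$$\mathbb E_{1/b}[h\mathbb 1(U\le0)]\to0.\tag{7}$$

**Step 2: the transcript rarely rules out $U\le0$.** Work under $\Pr_{1/b}$, and let $Q=\Pr(U\le0\mid A,x,Z)$. Fix $\zeta\in(0,\frac17)$. For each client $i$, sort $A$ by $P_i(Z,\cdot)$, breaking ties by label. Call $x$ *central for $i$* if it is among neither the first nor the last $\lceil\zeta b\rceil$ values. In that case
$$\zeta+(1-\zeta)/\gamma\le1/\rho_i\le\zeta+(1-\zeta)\gamma .$$
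By Lemma 3.1(b), the conditional variance of $Y_i$ is then at least a positive constant depending on $\zeta$.

The law of $Z$ depends only on $A$, so $x$ is uniform on $A$ given $(A,Z)$. For large $n$, it fails to be central for a given client with probability at most $3\zeta$. By Markov's inequality, with probability at least $1-6\zeta$ it is central for at least $n/2$ clients. The conditional variance of $U/\tau$ is then at least a constant $c>0$.

Also, $\mathbb E_{1/b}(U/\tau)^2\le\kappa/\lambda^2+1+\kappa/4$. So with probability at least $1-\zeta$, the conditional mean of $U/\tau$ is at most a constant $C>0$. The $Y_i$ are conditionally independent. On both events, (T1) gives $Q\ge\Pr(G\le-C/\sqrt c)-o(1)$.

Thus there is $\eta>0$ with $\Pr_{1/b}(Q<\eta)\le7\zeta$ for large $n$. By (7),
$$\mathbb E_{1/b}h\le7\zeta+\eta^{-1}\mathbb E_{1/b}[hQ]=7\zeta+o(1).$$
As $\zeta$ is arbitrary, $\mathbb E_{1/b}h\to0$.

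**Step 3: summing the loss.** Use Corollary 3.1 outside $A$. Inside $A$, use (5) and $\mathbb E_{1/b}|\hat r(x)|\ge1/b$. This gives
$$L\ge(d-b)\mu_n+2-2\,\mathbb E_{1/b}h\ge d\mu_n+2-\lambda/\sqrt\kappa-o(1).$$
Since $\lambda$ is arbitrary and $\Lambda\le d\mu_n+2$, we conclude that $\mathcal L_1\ge\Lambda-o(1)$. ∎

## B Proofs of Theorems 4.2 and 3.3

### B.1 Proof of Theorem 4.2

Since $1-\Pr(A_0)\le1/n$, the triangle inequality gives
$$\mathbb E|\hat r(x)-r(x)|\le\mathbb E|\tau g(W_x/\tau)-r(x)|+\mathbb E|U-h(U)|+2r(x)/n.\tag{8}$$

A direct calculation gives $\mathbb E[\tilde W\mid Y]=U$. The conditional variance of $\tilde W/\tau$ given $Y$ is affine in $U$, with bounded slope. Its value at $U=0$ equals its mean when $r(x)=0$, which is $(4+o(1))-1$ by the law of total variance. So this conditional variance is $3+o(1)+O(|U|)$.

Let $\bar g(t)=\mathbb Eg(t+\sqrt3G)$. Applying (T1) conditionally on $Y$ gives
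$$|h(U)/\tau-\bar g(U/\tau)|\le o(1)+O(|U|),$$
and $\mathbb E|U|\le r(x)+O(\tau)$.

Both $W_x/\tau$ and $U/\tau$ have mean $s=r(x)/\tau$. Their variances are $4+o(1)+O(r(x))$ and $1+O(r(x))$. Apply (T1) to the Lipschitz functions $t\mapsto|g(t)-s|$ and $t\mapsto|t-\bar g(t)|$. The right side of (8) is then at most $\tau[\ell_g(s)+o(1)+O(r(x))]$, uniformly. Summing over $x$ and using $\sum_xr(x)=1$ proves the theorem. ∎

### B.2 Upper Bounds in Theorem 3.3

The case $m=0$, including its lower bound, follows from Theorem 3.1. For $m=\infty$, use Theorem 4.2 with $g(t)=t$, for which $\ell_g=2\sqrt{2/\pi}$.

Let $0<m<\infty$. The numbers $r(x)/\tau$ have average $1/(d\tau)\to m$. For $g\in\mathcal G$, the function $\ell_g$ is bounded and continuous on $[0,\infty)$. The quantity $\sup_F\int\ell_g\,dF$ is concave in the bound on the mean of $F$, so it is continuous at $m$. Theorem 4.2 therefore gives $\limsup R_{\rm bal}/(d\tau)\le V(m)$.

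To show $V(m)<2\sqrt{2/\pi}$, take $g(t)=(t-a)_+$ with $a>0$. Put
$$c(y)=y-\mathbb E[g(w)\mid y]=\mathbb E[\min(w,a)\mid y].$$
The variables $g(w)-s$ and $c(y)$ have opposite means. Using $|t|=2t_+-t$, we obtain for $s\ge0$
$$\ell_g(s)=2\,\mathbb E(2G-a)_++2\,\mathbb E\,c(y)_+ .$$
The function $c$ is increasing and at most $a$. Its zero $y_a$ tends to infinity as $a\downarrow0$, because $\mathbb E[\min(w,0)\mid y]<0$ for every $y$. For small $a$, Markov's inequality gives $\mathbb E\,c(y)_+\le a(s+1)/y_a$. Hence
$$V(m)\le2\,\mathbb E(2G-a)_++\frac{2a(m+1)}{y_a}=2\sqrt{2/\pi}-a+o(a),$$
which is below $2\sqrt{2/\pi}$ for small $a$.

### B.3 Lower Bound for Balanced Protocols

Let $0<m<\infty$. Take unbiased estimators with balanced protocols for which $\mathcal L_1/(d\tau)\to L<\infty$ along a subsequence. We show that $L\ge V(m)$.

**Step 1: a least favorable distribution.** The distributions on $[0,\infty)$ with mean at most $m$ form a weakly compact convex set, and $\ell_g$ is convex in $g$. By (T3), some $F$ in this set satisfies $\inf_{g\in\mathcal G}\int\ell_g\,dF=V(m)$. Shifting $F$ to the right does not change this infimum, because $g\mapsto a+g(\cdot-a)$ is a bijection of $\mathcal G$. So we may assume that $F$ has mean exactly $m$.

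**Step 2: reduction to one coordinate.** Draw $s_1,\dots,s_d$ independently from $F$, and let $\theta(x)$ be proportional to $s_x+1/d$. By (1), some coordinate $x$ has Bayes risk $\mathbb E|\hat r(x)-\theta(x)|\le(L+o(1))\tau$. Let $\beta$ be $\theta$ conditioned on $[d]\setminus\{x\}$, which does not depend on $s_x$. Put
$$I(\beta)=\frac1\kappa\sum_o\frac{(P_{o,x}-(P\beta)_o)^2}{(P\beta)_o}.$$

For any weights $\omega_{x'}\in[0,\gamma]$ and any $M$, truncation gives
$$\mathbb E\Big|\frac1d\sum_{x'\neq x}\omega_{x'}(s_{x'}-m)\Big|\le\frac{\gamma M}{\sqrt d}+2\gamma\,\mathbb E[s_1\mathbb 1(s_1>M)].$$
Use this with $\omega_{x'}=1$ and with $\omega_{x'}=P_{o,x'}/\bar P_o$. It shows that $\tau\sum_{x'\ne x}s_{x'}\to1$ in probability. It also shows that the bounded ratio $(P\beta)_o/\bar P_o$ tends to $1$ in mean, uniformly in $o$. Therefore
$$\mathbb E|\kappa I(\beta)-K_x|\le\gamma^2\sum_o\mathbb E|(P\beta)_o-\bar P_o|\to0 .$$
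Balance and Lemma 2.1 give $K_x\le\kappa/4$.

We can thus fix $(s_{x'})_{x'\ne x}$ so that $\tau\sum_{x'\ne x}s_{x'}\to1$, $I(\beta)\le\frac14+o(1)$, and the conditional Bayes risk is still at most $(L+o(1))\tau$. Write $s=s_x\sim F$. The data now follow $\Pr_{\delta(s)}$ of Lemma 3.1, where $\delta(s)/\tau\to s$ for each $s$. Along a subsequence, $I(\beta)\to I\in[0,\frac14]$.

**Step 3: the limit experiment.** Put
$$y_n=U/\tau,\qquad t_n=\hat r(x)/\tau,\qquad S_n=\tau\sum_i(\rho_i-1).$$
Under $\Pr_0$, the pairs $(Y_i,O_i)$ are i.i.d., and Lemma 3.1(b) gives $\mathbb E_0[y_n\mid Z]=S_n$. The variable $S_n$ converges in law to $N(0,I)$. By the law of large numbers, $\mathrm{Var}_0(y_n\mid Z)\to1-I$ in probability.

Along a further subsequence, $(y_n,S_n,t_n)$ converges in law to some $(y,S,t)$, where $t$ takes values in the compact interval $[-\infty,\infty]$. By (T1) applied conditionally on $Z$, the difference $y-S$ is $N(0,1-I)$ and independent of $(S,t)$.

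For fixed $s$, the likelihood ratio of $\Pr_{\delta(s)}$ to $\Pr_0$ is that of the Bernoulli variables $Y_i$, namely $\exp(sy_n-s^2/2+o_P(1))$. By (T4), the limit law under $\Pr_{\delta(s)}$ is the previous one reweighted by $e^{sy-s^2/2}$. After mixing over $s\sim F$, the limit is a Markov chain $s\to y\to S\to t$, with
$$y\mid s\sim N(s,1),\qquad S\mid y\sim N(Iy,\,I(1-I)).$$
Since $I\le\frac14$, we can generate $S$ as $Iw$ plus independent $N(0,I(1-4I))$ noise, where $w=y+\sqrt3G'$. This gives a Markov chain $s\to y\to w\to t$.

**Step 4: the cost of unbiasedness.** Put $\bar s_n=\delta(s)/\tau$. Fatou's lemma gives $\mathbb E|t-s|\le L$, so $t$ is finite and integrable. For continuous $\psi:\mathbb R\to[-1,1]$, Lemma 3.1(c) gives $\mathbb E[(t_n-y_n)\psi(y_n)]=0$. Hence
$$\mathbb E|t_n-\bar s_n|=\mathbb E\big[|t_n-\bar s_n|-(t_n-\bar s_n)\psi(y_n)\big]+\mathbb E\big[(y_n-\bar s_n)\psi(y_n)\big].$$
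The first integrand is nonnegative and continuous. The second is uniformly integrable, because $\mathbb E(y_n-\bar s_n)^2\le1+\kappa/4$. Passing to the limit gives $L\ge\mathbb E|t-s|+\mathbb E[(y-t)\psi(y)]$. Taking the supremum over $\psi$,
$$L\ge\mathbb E|t-s|+\mathbb E\big|y-\mathbb E[t\mid y]\big| .$$

Let $g(w)=\mathbb E[t\mid w]$. The Markov property and Jensen's inequality give $L\ge\int\ell_g\,dF$. This functional of $g$ is 2-Lipschitz in $L^1$ of the law of $w$, and $\mathcal G$ is dense in that space. Therefore $L\ge V(m)$.

### B.4 Lower Bound for $m=\infty$

The protocol is now arbitrary. Fix an integer $\alpha\ge2$ and $\eta>0$, and draw $\theta\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Then $\mathbb E\|\theta-\frac1d\mathbf 1\|_1\le\alpha^{-1/2}$.

Fix $x$ and put $u=\theta(x)$. This variable is independent of $\beta$, the normalized vector of the other coordinates. Its $\mathrm{Beta}(\alpha,(d-1)\alpha)$ density $p_0$ is unimodal and vanishes at $0$ and $1$, so $\int|p_0'|=2\max p_0=O(d)$.

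Reveal $\beta$ and $v=u+G/\sqrt{\eta n}$ to the estimator, which can only lower the Bayes risk. Up to a constant, the log-likelihood of $Z$ is $l(u)=\sum_i\log(1+u(\rho_i-1))$. Put
$$a_i(u)=\frac{\rho_i-1}{1+u(\rho_i-1)} .$$
On $[0,1]$ we have $|a_i|\le\gamma-1$, $l''=-\sum_ia_i^2$ and $|l'''|\le2n(\gamma-1)^3$.

Let $\bar v$ be $v$ clipped to $[0,1]$, and let $H_x=\eta n-l''(\bar v)\ge\eta n$. Expand $l'$ around $\bar v$. For a suitable $c=c(Z,\beta,v)$, the posterior density $p$ of $u$ satisfies
$$\frac{p'(u)}{p(u)}=-H_x(u-c)+D(u),\qquad |D(u)|\le\frac{|p_0'(u)|}{p_0(u)}+n(\gamma-1)^3(u-\bar v)^2 .$$
In particular, $\mathbb E|D|=O(d)$.

Apply (T2) to $h(u)=|u-\hat r(x)|$ and integrate by parts against $p$. The posterior mean of $h$ equals its mean under $N(c,1/H_x)$ minus the posterior mean of $\chi D$. The Gaussian mean is at least $\sqrt{2/(\pi H_x)}$. Hence
$$\mathbb E|\hat r(x)-\theta(x)|\ge\sqrt{2/\pi}\;\mathbb EH_x^{-1/2}-O(d/n).\tag{9}$$

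The bound on $l'''$ gives $\mathbb EH_x\le\eta n+\sum_i\mathbb Ea_i(u)^2+O(\sqrt n)$. Moreover,
$$(1-u)\,a_i(u)=\frac{P_i(Z,x)}{\sum_{x'}\theta(x')P_i(Z,x')}-1 .$$
So $a_i(u)$ is within $\gamma^2\|\theta-\frac1d\mathbf 1\|_1+\gamma u$ of $P_i(Z,x)/\big(\frac1d\sum_{x'}P_i(Z,x')\big)-1$. Lemma 2.1 now yields
$$\frac1d\sum_x\mathbb EH_x\le n\big(\kappa/4+\eta+C\alpha^{-1/2}+o(1)\big),$$
where $C$ depends only on $\epsilon$.

Sum (9) over $x$, and use Jensen's inequality and (1). The error terms $O(d^2/n)$ and $\sqrt{d/n}$ are $o(d\tau)$. Letting $\eta\to0$ and $\alpha\to\infty$ gives $\liminf R_{\rm int}/(d\tau)\ge2\sqrt{2/\pi}$.

### B.5 The Strict Lower Bound in Part (c)

By Appendix B.4, there is $M$ such that $R_{\rm int}(n,d')\ge\frac32d'\mu_n$ whenever $d'\ge M$ and $1/(d'\tau)\ge M$. Take $d'=\lfloor cd\rfloor$ with $c=\min(1,m/(2M))$, and restrict the inputs to $[d']$.

The first $d'$ coordinates form an unbiased estimator for that dictionary. By Corollary 3.1, each remaining coordinate costs at least $\mu_n$ on every such input. Therefore
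$$R_{\rm int}(n,d)\ge\tfrac32d'\mu_n+(d-d')\mu_n=(1+c/2+o(1))\sqrt{2/\pi}\,d\tau .$$
This completes the proof of Theorem 3.3. ∎

## C Proof of Theorem 3.4

### C.1 Lower Bound

We may assume that $\mathcal L_\varphi$ is bounded. Draw the data i.i.d. uniformly from $[d]$, and draw an independent uniform $J\in[d]$. Put
$$e=\frac{\hat r(J)-r(J)}\tau,\qquad t=\frac{\hat r(J)-1/d}\tau .$$
Then $\mathbb E\varphi(e/2)\le\mathcal L_\varphi$ and $\mathbb E(t-e)^2\le\kappa/d$. Since $\varphi$ grows at least linearly, $\mathbb E|t|=O(1)$. Moreover,
$$\mathbb E[|t|\mathbb 1(B_n)]\to0\quad\text{whenever }\Pr(B_n)\le\exp(-\Omega(n)).\tag{10}$$
This follows from uniform integrability in case (i), and from the Cauchy–Schwarz inequality in case (ii).

**Step 1: unbiasedness at imaginary arguments.** Index the clients by $j$, and put
$$a_j=\frac{P_{O_j,J}}{\bar P_{O_j}}-1,\qquad S=\tau\sum_ja_j,\qquad \hat I=\tau^2\sum_ja_j^2,\qquad I=\frac{K_J}\kappa .$$
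Given $J$, the $a_j$ are i.i.d., centered and bounded by $\gamma-1$, and $\hat I$ has mean $I$. Both $I$ and $\hat I$ lie in $[0,\gamma]$, and $\mathbb EI\le\frac14$ by Lemma 2.1.

Unbiasedness at $\theta=(1-z)\frac1d\mathbf 1+z\,\mathbf e_J$ states that
$$\mathbb E\Big[t\prod_j(1+za_j)\,\Big|\,J\Big]=\frac{z(1-1/d)}{\tau},\qquad 0\le z\le1 .$$
Both sides are polynomials in $z$, so the identity holds at $z=\mathrm i\xi\tau$. Uniformly for bounded real $\xi$,
$$\prod_j(1+\mathrm i\xi\tau a_j)=\exp\big(\mathrm i\xi S+\xi^2\hat I/2\big)\,(1+O(\tau)).$$
Hoeffding's inequality gives $\Pr(|\hat I-I|>\zeta)\le2\exp(-2\zeta^2n/\gamma^2)$ for each $\zeta>0$. By (10), $\mathbb E[|t|\,|\hat I-I|]\to0$. Consequently, for any uniformly bounded $\xi=\xi(J)$,
$$\mathbb E\Big|\,\mathbb E[t\exp(\mathrm i\xi S)\mid J]-\mathrm i\xi\exp(-\xi^2I/2)\Big|\to0.\tag{11}$$

**Step 2: comparison with the score.** Fix $\eta>0$. Let $I'=I+\eta$ and $t^*=(S+\sqrt\eta\,G')/I'$, with $G'$ independent of everything else. Given $J$, the variable $t^*$ has second moment $1/I'\le1/\eta$. By (T1), it is asymptotically $N(0,1/I')$, uniformly in $J$.

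Fix $\omega\in\mathbb R$ and use (11) with $\xi=\omega/I'$. Both $\mathbb E[t\exp(\mathrm i\omega t^*)]$ and $\mathbb E[t^*\exp(\mathrm i\omega t^*)]$ equal
$$\mathbb E\Big[\frac{\mathrm i\omega}{I'}\exp\Big(-\frac{\omega^2}{2I'}\Big)\Big]+o(1).$$
Every continuous periodic function is a uniform limit of trigonometric polynomials, and $\mathbb E|t-t^*|$ is bounded. Hence
$$\mathbb E[(t-t^*)\,\psi(t^*)]\to0\quad\text{for every continuous periodic }\psi.\tag{12}$$

**Step 3: convexity.** Let $\varphi_0$ be convex, continuously differentiable and $C_0$-Lipschitz, with $0\le\varphi_0(u)\le\varphi(u/2)$. Let $T$ be the periodic triangle wave that equals the identity on $[-M,M]$ and is bounded by $M$. Put $\psi=\varphi_0'\circ T$. The tangent inequality at $T(t^*)$ gives
$$\varphi_0(t)\ge\varphi_0(t^*)+\psi(t^*)(t-t^*)-2C_0|t^*-T(t^*)| .$$
We have $\mathbb E|t^*-T(t^*)|\le2/(\eta M)$. Take expectations, use (12), and let $M\to\infty$. This gives
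$$\liminf\mathcal L_\varphi\ge\liminf\mathbb E\varphi_0(t)\ge\liminf\mathbb E\,\Gamma(I+\eta),\qquad \Gamma(v)=\mathbb E\varphi_0(G/\sqrt v).$$

The function $\sigma\mapsto\mathbb E\varphi_0(\sigma G)$ is convex and even, so it is nondecreasing for $\sigma\ge0$. Therefore $\Gamma$ is convex and nonincreasing. Jensen's inequality gives $\mathbb E\,\Gamma(I+\eta)\ge\Gamma(\frac14+\eta)$.

Let $\eta\to0$, and then let $\varphi_0$ increase pointwise to $\varphi(\cdot/2)$. Infimal convolutions with Huber functions provide such a sequence. We obtain $\liminf\mathcal L_\varphi\ge\mathbb E\varphi(G)$.

### C.2 Attainment

For Subset Selection, $(W_x-r(x))/(2\tau)$ is a sum of $n$ independent centered variables bounded by $O(n^{-1/2})$. All its moments are therefore uniformly bounded, and its variance is $1+o(1)+O(r(x))$.

At most $\sqrt d$ coordinates have $r(x)>d^{-1/2}$, and they contribute $O(d^{-1/2})$ to $\mathcal L_\varphi$. For the other coordinates, (T1) and uniform integrability show that the expected loss tends uniformly to $\mathbb E\varphi(G)$. ∎
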